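\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\range}{\mathit{range}}

\begin{document}

\title{A Short Proof of the FedDQ Convergence Bound\\ by Variance Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) saves communication by letting clients take several local steps and quantize what they upload. Qu, Song and Tsui derived their descending quantization scheme, FedDQ, from a nonconvex convergence bound in which the cost of quantization depends on the range of the updates. Their proof imports its main estimates from the analysis of FedPAQ. In this paper, we prove the bound from first principles with two short lemmas. The first is the usual descent inequality. The second shows that the variance of the local gradients across clients appears on both sides of one inequality and cancels, so that it never has to be estimated. The argument solves no drift recursion and tracks no local gradient norms. It gives the FedDQ bound with a slightly smaller constant and for a larger set of step sizes.
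\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{fedavg}, clients train a common model and send only model updates to a server. Since the updates are large, they are sent infrequently and in quantized form \cite{fedpaq,adaquant}. Qu, Song and Tsui \cite[Theorem~1]{feddq} bounded the average squared gradient norm of such a method in terms of the ranges of the updates and the numbers of quantization bins. Their proof combines four lemmas, three of which are taken from the analysis of FedPAQ \cite{fedpaq}. Most of the work lies in those imported lemmas, and above all in controlling how far the clients drift apart within a round.

Two treatments of the drift are standard. The first bounds it by the norms of all earlier local gradients, and then absorbs these norms into negative terms saved from the descent inequality \cite{coop,fedpaq}. The closest result of this kind is that of Wang and Joshi \cite{coop,adacomm}, who obtained the unquantized case of the inequality below under a stronger step-size condition. The second treatment bounds the variance of the local gradients by the drift, and then solves the resulting inequality for the drift \cite{yu}. Separate drift lemmas remain in use in recent analyses \cite{cagnasso,morishita}. The computation-tree framework of \cite{birch} gives a compact proof for many distributed methods, but it follows a different sequence of iterates and gives a different bound.

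In this paper, we estimate the bias of the averaged gradient, which is all that the descent inequality needs. This bias is often bounded by Jensen's inequality. We observe that the gap in Jensen's inequality is precisely the variance that, together with the noise, causes the drift. When the gap is kept, it cancels against the drift it causes.

The contributions are the following.\\
1) We bound the total bias in a round by one chain of inequalities and one cancellation (Lemma~2).\\
2) We deduce the theorem of \cite{feddq} by summing a single descent inequality, which covers both local steps and uploads. No result from the FL literature is used.\\
3) We state the hypotheses that \cite{feddq} uses in its proof but omits from its theorem, and show by examples that they cannot simply be deleted.

\section{Preliminaries}

\subsection{Federated Learning}
We follow the notation of \cite{feddq}. There are $n$ clients with losses $f_i:\mathbb{R}^d\to\mathbb{R}$. The objective $f$ is a weighted average of these losses and satisfies $f\ge f^*$. Training starts from a fixed model $X_0$. In round $m$, client $i$ sets $X^i_{m,0}=X_m$ and takes $\tau$ steps of stochastic gradient descent (SGD) with step size $\eta>0$:
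\begin{align}
X^i_{m,t+1}=X^i_{m,t}-\eta\tilde\nabla f_i(X^i_{m,t}),\quad 0\le t<\tau .
\label{local}
\end{align}
It quantizes the update $\Delta X^i_m=X^i_{m,\tau}-X_m$, and the server forms
\begin{align}
X_{m+1}=X_m+\frac1n\sum_{i\in[n]}Q(\Delta X^i_m).
\label{server}
\end{align}
Convergence is measured at the averaged models $\bar X_{m,t}=\frac1n\sum_iX^i_{m,t}$, as in \cite{stich,coop}.

\subsection{Stochastic Uniform Quantization}
Let $\range(x)$ be the largest coordinate of $x$ minus its smallest. The quantizer of \cite{suresh} cuts the interval between these two coordinates into $s\ge1$ equal bins. It rounds each coordinate at random to an endpoint of its bin, preserving the mean. Each coordinate therefore moves by at most $\range(x)/s$.

We write $\range^i_m=\range(\Delta X^i_m)$, and $s^i_m$ for the number of bins used on this update. The choice of $s^i_m$ may depend on everything that precedes the rounding, including the update itself.

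\section{Intuitive and Theoretical Analysis}
We explain the cancellation first and then state the result.

\subsection{Intuitive Analysis}
Let $u^i$ be the gradient at the model of client $i$ minus the gradient at the averaged model. These errors act in two ways.

1) Their \emph{mean} is the bias in the step of the averaged model. It moves all clients equally, so it causes no drift.

2) Their \emph{deviations from the mean} cause drift. They sum to zero, so they do not affect the current step of the averaged model.

The two parts are orthogonal, and smoothness bounds them jointly:
\[
\text{squared bias}+\text{variance}\le L^2\cdot\text{squared drift}.
\]
The drift, in turn, is produced only by the deviations and by the sampling noise. After summing over a round, the total variance thus appears on the left with coefficient one, and on the right with coefficient
\begin{align}
\kappa:=\eta^2L^2\tau(\tau-1).
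\end{align}
If $\kappa\le1$, it can be removed from both sides. What remains bounds the bias by the noise.

\subsection{Theoretical Analysis}
The three assumptions are those of \cite{feddq}.

\noindent\textbf{Assumption 1.} \textit{With $s$ bins, the quantizer satisfies $\E Q(x)=x$ and $\E\|Q(x)-x\|^2\le d\,(\range(x)/s)^2$.}

\noindent\textbf{Assumption 2.} \textit{Every $\nabla f_i$ is $L$-Lipschitz.}

\noindent\textbf{Assumption 3.} \textit{The stochastic gradients satisfy $\E\tilde\nabla f_i(x)=\nabla f_i(x)$ and $\E\|\tilde\nabla f_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.}

As usual, every draw is fresh: Assumptions 1 and 3 hold conditionally on the past, and given the past the clients draw independently.

The proof in \cite{feddq} uses three further conditions. First, all clients take part in each round, as in (\ref{server}). Second, the data are identically distributed, so that $f_i=f$. This is the setting of \cite{fedpaq}, and it enters \cite{feddq} through the imported lemmas. Third, the Appendix of \cite{feddq} restricts the step size, and under full participation that restriction reads
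\begin{align}
\eta L+2\kappa\le1 .
\label{oldstep}
\end{align}
We keep the first two conditions and weaken the third.

\noindent\textbf{Theorem 1.} \textit{Let Assumptions 1--3 hold with $f_i=f$ for all $i$. If $\eta L\le1$ and $\kappa\le1$, then for every $K\ge1$ the iterates (\ref{local})--(\ref{server}) satisfy}
\begin{align}
&\frac1{K\tau}\sum_{m=0}^{K-1}\sum_{t=0}^{\tau-1}\E\|\nabla f(\bar X_{m,t})\|^2\nonumber\\
&\quad\le\frac{Ld}{n^2\eta K\tau}\sum_{m=0}^{K-1}\sum_{i\in[n]}\E\Big(\frac{\range^i_m}{s^i_m}\Big)^2\nonumber\\
&\qquad+\frac{2(f(X_0)-f^*)}{\eta K\tau}+\eta^2\sigma^2(\tau-1)L^2+\frac{\eta\sigma^2L}{n}.
\label{main}
\end{align}
The complete proof is in the Appendix.

Theorem~1 contains \cite[Theorem~1]{feddq}. Condition (\ref{oldstep}) implies both of our step-size conditions, and the bound in \cite{feddq} is (\ref{main}) with the third term multiplied by $(n+1)/n$. The ranges are random, so we have written the expectation that \cite{feddq} leaves implicit. If $\range^i_m/s^i_m$ is instead read as a deterministic upper bound, that version follows at once.

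\section{Consequence for Descending Quantization}
FedDQ takes the number of bins proportional to the range. Suppose that $s^i_m=\max\{1,\lceil\range^i_m/\alpha\rceil\}$ for a parameter $\alpha>0$, and that $\eta=1/(L\sqrt{K\tau})$. Then $\kappa=(\tau-1)/K$, so Theorem~1 applies when $K\ge\tau-1$. It bounds the left side of (\ref{main}) by
\begin{align}
\frac{2L(f(X_0)-f^*)}{\sqrt{K\tau}}+\frac{L^2dK\alpha^2+\sigma^2}{n\sqrt{K\tau}}+\frac{\sigma^2(\tau-1)}{K\tau}.
\label{rate}
\end{align}
For fixed $\tau$ and $\alpha=\mathcal O(K^{-1/2})$, this is $\mathcal O(1/\sqrt{K\tau})$. The corresponding formula in \cite[Section~IV-B]{feddq} lacks the factor $K$ in front of $\alpha^2$, which comes from the sum over rounds. With $\alpha$ fixed, (\ref{rate}) does not tend to zero.

\section{Examples and Discussions}

\subsection{Role of the Hypotheses}
The following examples satisfy Assumptions 1--3 and violate both (\ref{main}) and the bound printed in \cite{feddq}. In each of them $d=1$, so all ranges vanish and quantization is exact.

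1) \emph{Large steps.} Take $f_i(x)=x^2/2$, $X_0=1$, $\sigma=0$ and $K=\tau=1$. The bound reads $1\le1/\eta$, which fails for every $\eta>1=1/L$.

2) \emph{Different losses.} Take $f_1(x)=(x-1)^2$, $f_2(x)=(x+2)^2/2$ and $f=(f_1+f_2)/2$, so that $f'(x)=3x/2$. With $X_0=0$ and $\sigma=0$, the right side is zero. However, $X^1_{0,2}=4\eta-4\eta^2$ and $X^2_{0,2}=-4\eta+2\eta^2$, whence $\bar X_{0,2}=-\eta^2$. For $\tau\ge3$ the left side is positive, however small $\eta$ is. The remark ending the Appendix gives a bound that does hold for different losses.

3) \emph{Shared noise or partial participation.} Take $f_i(x)=x^2/2$, $X_0=0$, $\tau=1$, $K=2$, and gradient noise $\pm\sigma\ne0$ with equal probabilities. If all clients have the same noise, or if the server uses only one client, then $X_1=\pm\eta\sigma$. The bound reads $\eta^2\sigma^2/2\le\eta\sigma^2/n$, which fails for $n>2/\eta$.

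\subsection{Comparison with Earlier Proofs}
Table~\ref{tab} lists the step-size conditions and the cost of local steps in the closest analyses.

\begin{table}[t]
\caption{Nonconvex Bounds for Identically Distributed Data}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\hline
Analysis & Step size & Drift term$/(\eta L\sigma)^2$\\
\hline
\cite{yu}, no momentum & $6\eta L\tau\le1$ & $4\tau$\\
\cite{feddq}, via \cite{fedpaq} & $\eta L+2\kappa\le1$ & $(\tau-1)(n+1)/n$\\
\cite{adacomm}, via \cite{coop} & $\eta L+\kappa\le1$ & $\tau-1$\\
Theorem 1 & $\max\{\eta L,\kappa\}\le1$ & $\tau-1$\\
\hline
\end{tabular}
\end{table}

Several of our ingredients are old. Lemma~1 is the descent argument of \cite{ghadimi} with a bias term, as in \cite{biased}. Unrolling a round and separating the accumulated noise from the rest is done in \cite{coop,fedpaq,yu,ef}. The variance of the local gradients is estimated in \cite{yu,khaled}. The step that we have not seen elsewhere is to keep this variance next to the bias, as in (\ref{chain}), and cancel it.

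In \cite{coop,fedpaq}, the descent inequality is expanded client by client so as to save a negative multiple of $\sum_i\|\nabla f(X^i_{m,t})\|^2$. These terms are carried through the drift estimate and collected at the end, which couples $\eta L$ and $\kappa$ in the step-size condition. They contain our variance implicitly. Lemma~2 shows that the variance is the only part of them that is needed. The descent and bias estimates then become independent: one uses only $\eta L\le1$, and the other only $\kappa\le1$.

The route of \cite{yu} needs a further estimate, of the variance by the drift, and must then solve for the drift. Both steps disappear here, and so does the loss they cause. Indeed, discarding the variance on the left of (\ref{chain}) and bounding it by the drift on the right gives $\kappa\sigma^2/(1-\kappa)$ in place of $\kappa\sigma^2$. That misses the constant of \cite{feddq} whenever $\kappa>1/(n+1)$, whereas (\ref{oldstep}) allows $\kappa$ close to $1/2$.

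\section{Conclusion}
We proved the FedDQ convergence bound by viewing the averaged model as SGD with a bias and with centered noise from sampling and rounding. The total bias in a round is controlled by cancelling the variance of the local gradients. The proof is self-contained and covers every step size allowed in the original analysis.

\section*{Appendix}
For a family $v=(v^1,\dots,v^n)$ of vectors, write
\begin{align*}
\bar v=\frac1n\sum_iv^i,\qquad \V(v)=\frac1n\sum_i\|v^i-\bar v\|^2 .
\end{align*}
Then $\sqrt{\V}$ is a seminorm, it is unchanged when one vector is added to every $v^i$, and
\begin{align}
\|\bar v\|^2+\V(v)=\frac1n\sum_i\|v^i\|^2 .
\label{pyth}
\end{align}
Since $\nabla f_i$ grows at most linearly and $\range(x)\le2\|x\|$, all iterates have finite second moments by induction. Hence all expectations below are finite.

Within a round we drop the index $m$ from $X^i_{m,t}$ and put
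\begin{align*}
u^i_t&=\nabla f_i(X^i_t)-\nabla f_i(\bar X_t),\\
\xi^i_t&=\tilde\nabla f_i(X^i_t)-\nabla f_i(X^i_t).
\end{align*}
As $f_i=f$, the local step (\ref{local}) becomes
\begin{align}
X^i_{t+1}=X^i_t-\eta\big(\nabla f(\bar X_t)+u^i_t+\xi^i_t\big).
\label{split}
\end{align}

\noindent\textbf{Lemma 1.} Let $Y,b,e^1,\dots,e^n$ be square-integrable random vectors. Suppose that $Y$ and $b$ are determined by the past, and that given the past the $e^i$ are independent and centered. If $0\le\gamma\le1/L$ and $Y^+=Y-\gamma(\nabla f(Y)+b)+\bar e$, then
\begin{align}
\gamma\E\|\nabla f(Y)\|^2\le{}&2\E[f(Y)-f(Y^+)]\nonumber\\
&+\gamma\E\|b\|^2+\frac L{n^2}\sum_i\E\|e^i\|^2 .
\label{descent}
\end{align}
Proof: Put $g=\nabla f(Y)$. Smoothness gives $f(Y^+)\le f(Y)+\langle g,Y^+-Y\rangle+\frac L2\|Y^+-Y\|^2$. All cross terms containing an $e^i$ have mean zero, and $L\gamma^2\le\gamma$. Therefore
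\begin{align*}
2\E[f(Y^+)-f(Y)]\le{}&\gamma\E\big[\|g+b\|^2-2\langle g,g+b\rangle\big]\\
&+\frac L{n^2}\sum_i\E\|e^i\|^2 .
\end{align*}
The bracket on the right equals $\|b\|^2-\|g\|^2$.\hfill$\square$

\smallskip
\noindent\textbf{Lemma 2.} If $\kappa\le1$, then in every round
\begin{align}
\sum_{t<\tau}\E\|\bar u_t\|^2\le\kappa\sigma^2 .
\end{align}
Proof: Put $W=\sum_{t<\tau}\E\V(u_t)$. For $t<\tau$, let $U_t=\sum_{k<t}u_k$ and $N_t=\sum_{k<t}\xi_k$. The triangle and Cauchy--Schwarz inequalities give $\E\V(U_t)\le tW$. Each $N^i_t$ is a sum of $t$ martingale differences, so $\E\V(N_t)\le\frac1n\sum_i\E\|N^i_t\|^2\le t\sigma^2$.

By (\ref{split}), $X^i_t$ equals $-\eta(U^i_t+N^i_t)$ plus a vector that does not depend on $i$. Hence (\ref{pyth}) and Assumption~2 give
\begin{align}
\E\|\bar u_t\|^2+\E\V(u_t)&\le\frac{L^2}n\sum_i\E\|X^i_t-\bar X_t\|^2\nonumber\\
&=\eta^2L^2\,\E\V(U_t+N_t)\nonumber\\
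&\le2t\,\eta^2L^2(W+\sigma^2),
\label{chain}
\end{align}
where the last line uses $\V(U_t+N_t)\le2\V(U_t)+2\V(N_t)$. Summing over $t<\tau$ yields
\begin{align*}
\sum_{t<\tau}\E\|\bar u_t\|^2+W\le\kappa W+\kappa\sigma^2\le W+\kappa\sigma^2,
\end{align*}
and $W$ cancels.\hfill$\square$

\smallskip
We now prove Theorem~1. Round $m$ passes through the points
\[
X_m=\bar X_{m,0},\ \bar X_{m,1},\ \dots,\ \bar X_{m,\tau},\ X_{m+1}.
\]
Averaging (\ref{split}) over $i$ shows that Lemma~1 applies to each of the first $\tau$ moves, with $\gamma=\eta$, $b=\bar u_t$ and $e^i=-\eta\xi^i_t$. By (\ref{server}), it applies to the last move with $\gamma=0$, $b=0$ and $e^i=Q(\Delta X^i_m)-\Delta X^i_m$.

Add (\ref{descent}) over all moves of all $K$ rounds. The values of $f$ telescope, Lemma~2 bounds the biases, and Assumptions 1 and 3 bound the $e^i$. Since $f(X_K)\ge f^*$, we obtain
\begin{align*}
&\eta\sum_{m,t}\E\|\nabla f(\bar X_{m,t})\|^2\le2(f(X_0)-f^*)+K\eta\kappa\sigma^2\\
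&\qquad+\frac{K\tau L\eta^2\sigma^2}n+\frac{Ld}{n^2}\sum_{m,i}\E\Big(\frac{\range^i_m}{s^i_m}\Big)^2 .
\end{align*}
Dividing by $\eta K\tau$ gives (\ref{main}).\hfill$\square$

\smallskip
\noindent\textbf{Remark.} The same proof handles different losses. Suppose, as in \cite{yu}, that $f=\frac1n\sum_if_i$ and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. The parenthesis in (\ref{split}) gains the term $\delta^i_t=\nabla f_i(\bar X_t)-\nabla f(\bar X_t)$. Since $\bar\delta_t=0$, Lemma~1 applies as before. In Lemma~2, take $N_t=\sum_{k<t}(\xi_k+\delta_k)$. Minkowski's inequality gives
\[
\E\V(N_t)\le(\sigma\sqrt t+\zeta t)^2\le t(\sigma+\zeta\sqrt{\tau-1})^2 .
\]
Thus (\ref{main}) holds with $\sigma$ replaced by $\sigma+\zeta\sqrt{\tau-1}$ in its third term.

\begin{thebibliography}{16}

\bibitem{fedavg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017, pp. 1273--1282.

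\bibitem{fedpaq}
A.~Reisizadeh, A.~Mokhtari, H.~Hassani, A.~Jadbabaie, and R.~Pedarsani, ``FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization,'' in \emph{AISTATS}, 2020, pp. 2021--2031.

\bibitem{adaquant}
D.~Jhunjhunwala, A.~Gadhikar, G.~Joshi, and Y.~C. Eldar, ``Adaptive quantization of model updates for communication-efficient federated learning,'' in \emph{IEEE ICASSP}, 2021, pp. 3110--3114.

\bibitem{feddq}
L.~Qu, S.~Song, and C.-Y. Tsui, ``FedDQ: Communication-efficient federated learning with descending quantization,'' in \emph{IEEE GLOBECOM}, 2022; arXiv:2110.02291.

\bibitem{coop}
J.~Wang and G.~Joshi, ``Cooperative SGD: A unified framework for the design and analysis of communication-efficient SGD algorithms,'' arXiv:1808.07576, 2018.

\bibitem{adacomm}
J.~Wang and G.~Joshi, ``Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD,'' arXiv:1810.08313, 2018.

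\bibitem{yu}
H.~Yu, R.~Jin, and S.~Yang, ``On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization,'' in \emph{ICML}, 2019; arXiv:1905.03817.

\bibitem{cagnasso}
P.~Cagnasso, E.~Belilovsky, and E.~Oyallon, ``Unifying local communications and local updates for LLM pretraining,'' arXiv:2606.11081, 2026.

\bibitem{morishita}
G.~Morishita, ``Who trains matters: Federated learning under enrollment and participation selection biases,'' arXiv:2604.26604, 2026.

\bibitem{birch}
A.~Tyurin and D.~Sivtsov, ``Birch SGD: A tree graph framework for local and asynchronous SGD methods,'' arXiv:2505.09218, 2025.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{ICLR}, 2019; arXiv:1805.09767.

\bibitem{suresh}
A.~T. Suresh, F.~X. Yu, S.~Kumar, and H.~B. McMahan, ``Distributed mean estimation with limited communication,'' in \emph{ICML}, 2017.

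\bibitem{ghadimi}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM Journal on Optimization}, vol.~23, no.~4, pp. 2341--2368, 2013.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{ef}
S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates,'' \emph{Journal of Machine Learning Research}, vol.~21, pp. 1--36, 2020.

\bibitem{khaled}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``Tighter theory for local SGD on identical and heterogeneous data,'' in \emph{AISTATS}, 2020; arXiv:1909.04746.

\end{thebibliography}

\end{document}
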